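# Consistency and condensation in the maximum entropy reconstruction of Markov chains on lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some stationary probabilities of a Markov chain are known, the others can be inferred by maximizing the entropy rate. We determine the limit of this reconstruction on the discrete torus with self-loops, in dimension $d\ge2$, when about $k$ of the $M$ nodes are measured independently at random and $1\ll k\ll M$. The true probabilities are assumed to be of order $1/M$ and to have limiting local statistics. Suppose, for instance, that they are proportional to a positive, continuous, nonconstant profile times nonconstant i.i.d. factors bounded away from zero and infinity. Then the reconstruction converges to the profile in total variation if and only if $k$ lies in a window. The lower end has order $\log M$ for $d=2$ and $M^{1-2/d}$ for $d\ge3$. The upper end is a sharp threshold: a power $M^{\alpha_c}$ with $0<\alpha_c<1$ for $d=2$, and a constant multiple of $M(\log M)^{-2/(d-2)}$ for $d\ge3$. Beyond it, although all measurements are exact, a positive fraction of the reconstructed probability condenses on a set of vanishing true probability. We compute this fraction and prove that a stratified placement of the measurements removes it.

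## 1 Introduction

The long-run traffic of a network is often easier to measure than the transition probabilities that generate it, and it may be available only at some nodes. Many Markov chains then agree with the data. A common way of choosing one is to maximize the entropy rate.

The two extreme cases are well understood. With no measurements one obtains the Parry chain, or maximal entropy random walk [2, 3]. With the whole stationary distribution one obtains a matrix scaling problem, whose solution chooses among neighbors in proportion to Luce scores [4, 5]. Bolzern, Colaneri and De Nicolao [1] recently treated the intermediate case, in which the missing stationary probabilities are inferred together with the transitions. They derived the optimality equations and proposed an algorithm for solving them.

This leaves open whether the inferred probabilities approach the true ones, and how many measurements are needed. We answer these questions on the discrete torus with self-loops, in dimension $d\ge2$. The measured nodes, called sensors, are random, and their expected number $k$ satisfies $1\ll k\ll M$. The true probabilities are of order $1/M$ and have limiting local statistics.

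As an illustration, let the true probability of a node be proportional to $\rho\,\zeta$. Here $\rho$ is a positive, continuous, nonconstant probability density, and the factors $\zeta$ are i.i.d., nonconstant, and bounded away from zero and infinity. For independently placed sensors the reconstruction behaves as follows.

| $d=2$ | $d\ge3$ | Limit of the reconstruction |
|---|---|---|
| $k\ll\log M$ | $k\ll M^{1-2/d}$ | uniform distribution |
| $\log M\ll k\le M^{\alpha_c+o(1)}$ | $M^{1-2/d}\ll k\le(1+o(1))k_c$ | the profile $\rho$ |
| $k=M^{\alpha+o(1)}$, $\alpha>\alpha_c$ | $\lim k/k_c>1$ | $(1-\kappa)\rho$, plus a mass $\kappa>0$ on $k^{o(1)}M/k$ nodes |

Here $0<\alpha_c<1$, and $k_c$ is a constant multiple of $M(\log M)^{-2/(d-2)}$. Thus additional exact measurements can spoil a correct reconstruction. The data are not at fault, since a histogram of the measured values recovers $\rho$ whenever $k\to\infty$.

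The reason is that entropy maximization interpolates scores, which behave like square roots of probabilities. Averaging unequal scores loses probability. The missing mass must be placed somewhere, and above the threshold it is cheapest to place it in the rare regions that contain unusually few sensors.

Several lines of earlier work are related. Burda, Duda, Luck and Waclaw [3] explained the localization of the maximal entropy walk on lattices with defects by such rare regions, and Abert, Arras and Kim [6] studied phase transitions caused by perturbing a regular graph with loops. Our graph has no defects, and localization is produced by the information alone. The accumulation of excess mass in the lowest modes of a random domain is the mechanism of Bose–Einstein condensation in the Kac–Luttinger model [7, 8]. The replacement of many small obstacles by a potential is classical [9], and a related loss of information at low sampling rates occurs in Laplacian learning [10]. Our eigenvalue estimate, Proposition 2, is a lattice counterpart of results on Poissonian obstacles [11, 12, 13], from which we take the form of the variational problem. In the present problem the values on the obstacles and the spectral parameter are both unknown, and are coupled through nonlinear constraints.

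The paper makes three contributions under the assumptions above. First, it identifies the limit of the reconstruction throughout the range $1\ll k\ll M$. Second, it derives a necessary and sufficient condition for consistency, together with the condensation threshold and the condensed mass. Third, it shows that stratified sensors never produce condensation in this range.

Section 2 describes the model and the limiting objects. Section 3 relates entropy maximization to the spectrum of the unobserved subgraph. Section 4 proves the two limit theorems, and Section 5 applies them to particular stationary distributions. Standard Green function estimates are collected in the Appendix.

*Notation.* For vectors indexed by the $M$ nodes, $\langle f,h\rangle=M^{-1}\sum_if_ih_i$, and $\|\cdot\|_1,\|\cdot\|_2$ are normalized in the same way. Products of vectors are entrywise. The letter $C$ denotes constants independent of $M$, and $\lambda_F$ the Perron–Frobenius eigenvalue. "With high probability" means with probability tending to one.

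## 2 Preliminaries

Fix $d\ge2$. Let $\mathcal M=(\mathbb Z/L\mathbb Z)^d$ and $M=L^d$, with $L\to\infty$ along any sequence. Set $\Gamma_{ij}=1$ if $i=j$ or $i,j$ are nearest neighbors, and $\Gamma_{ij}=0$ otherwise. Define
$$D=2d+1,\qquad K=\Gamma/D,\qquad \Delta=I-K,\qquad \mathcal E(\varphi)=\sum_i\varphi_i(\Delta\varphi)_i=\frac1D\sum_{\text{edges }ij}(\varphi_i-\varphi_j)^2 .$$
The symbol $\mathcal E_Q$ denotes the last sum restricted to edges inside $Q$. A function $u$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ is identified with the vector $u(i/L)$.

Let $\pi$ be the true stationary distribution, $\mathcal A$ the set of sensors, and $\mathcal U=\mathcal M\setminus\mathcal A$. The *reconstruction* $(\hat\pi,\hat P)$ maximizes
$$H(\pi',P')=-\sum_{i,j}\pi'_ip'_{ij}\log p'_{ij}$$
over stochastic matrices $P'$ vanishing where $\Gamma$ does, and stationary distributions $\pi'$ of $P'$ that agree with $\pi$ on $\mathcal A$. Because of the self-loops, every positive $\pi$ is stationary for some chain on this graph.

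**Assumption 1.** The numbers $a_i=M\pi_i$ lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$. There is a weakly continuous family of probability measures $\mu_y$, $y\in\mathbb T^d$, on this interval such that, for every continuous $F$,
$$\lim_{n\to\infty}\limsup_{L\to\infty}\frac1M\sum_i\Big|\frac1{(2n+1)^d}\sum_{|j|_\infty\le n}F(a_{i+j})-\mu_{i/L}(F)\Big|=0. \tag{1}$$

This covers continuous profiles, periodic patterns, and almost every realization of the model in the Introduction.

We consider two ways of placing sensors with density $p$. They are *independent* if each node is chosen independently with probability $p$. They are *stratified* if the torus is tiled by cubes of side $p^{-1/d}$, and one sensor is chosen in each, independently and uniformly in the concentric cube of half the side. In the latter case $p^{-1/d}$ is a multiple of $4$ that divides $L$.

Let $R$ be the probability that the walk with kernel $K$ on $\mathbb Z^d$ returns to its starting point, a self-loop counting as a return. For $d\ge3$ put $g=1/(1-R)$. For $d=2$ we have $R=1$, and we put $g=c_2\log(1/p)$ with $c_2=5/(4\pi)$. This is the only place where $\pi$ is the circle constant. The basic spectral scale is $s=p/g$.

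**Assumption 2.** We have $p\to0$ and $k=pM\to\infty$, and the following limits exist in $[0,\infty]$:
$$\nu=\lim\frac1{DsL^2},\qquad t=\lim\frac{\log k}{p\,s^{-d/2}} . \tag{2}$$

The limits always exist along subsequences. The definitions give $ps^{-d/2}\to\infty$, and show that $\nu>0$ implies $t=0$.

The limit of the reconstruction is described by two objects. The first is a family of score profiles. For $u\ge0$ define $\xi=\xi(a,u)>0$ and $\Xi$ by
$$\xi\,\big(R\xi+(1-R)u\big)=a,\qquad \Xi(y,u)=\int\xi(a,u)\,\mu_y(da). \tag{3}$$
Both are bounded, and are Lipschitz and nonincreasing in $u$. For $\nu<\infty$ and a parameter $e<1$, let $u_e$ be the positive continuous solution of
$$-\nu\nabla^2u+(1-e)u=\Xi(y,u)\qquad\text{on }\mathbb T^d. \tag{4}$$
For $\nu=0$ this is a scalar equation at each point. For $\nu>0$ it is understood weakly, and the constant roots of $(1-e)u=\xi(a_\mp,u)$ are a subsolution and a supersolution.

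In both cases a solution exists between these two constants. By comparison it is unique, and it depends continuously and increasingly on $e$. Hence $\int u_e^2$ increases strictly from $0$ to $\infty$ as $e$ runs through $(-\infty,1)$. We define $e^*$ by
$$\int u_{e^*}^2=1 .$$

The second object describes regions with few sensors. For $v:\mathbb R^d\to[0,1]$ let $I(v)=\int\iota(v)$, where $\iota(v)=v\log v-v+1$. Set $\Lambda(\infty)=0$ and, for finite $t$,
$$\Lambda(t)=\inf\Big\{\frac1D\int|\nabla\varphi|^2+\int v\varphi^2:\ \varphi\in H^1(\mathbb R^d),\ \int\varphi^2=1,\ I(v)\le t\Big\}. \tag{5}$$
Let $\lambda_d$ be the principal Dirichlet eigenvalue of $-\nabla^2/D$ in a ball of unit volume.

**Lemma 1.** *On $[0,\infty)$ the function $\Lambda$ is positive, continuous and nonincreasing, with $\Lambda(0)=1$. If $\Lambda(t)<1$ and $t_1<t$, then $\Lambda(t_1)>\Lambda(t)$. Moreover $t^{2/d}\Lambda(t)\to\lambda_d$ as $t\to\infty$.*

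*Proof.* Monotonicity and $\Lambda\le1$ are clear. For $t>0$, scaling gives
$$t^{2/d}\Lambda(t)=\inf\Big\{\frac1D\int|\nabla\varphi|^2+t^{2/d}\int v\varphi^2:\ \int\varphi^2=1,\ I(v)\le1\Big\}. \tag{6}$$
The right side is nondecreasing, so $\Lambda$ is continuous on $(0,\infty)$. Since $(1-v)^d\le2\iota(v)$, Hölder's inequality and the $L^1$ Sobolev inequality for $\varphi^2$ give, in (5),
$$\int(1-v)\varphi^2\le Ct^{1/d}\Big(\int|\nabla\varphi|^2\Big)^{1/2}. \tag{7}$$
This proves positivity and $\Lambda(t)\ge1-Ct^{2/d}$.

Suppose $\Lambda(t_1)=\Lambda(t)<1$ with $t_1<t$. By (7), near-minimizers for $t_1$ have gradient term bounded away from zero. Dilating them by $(t/t_1)^{1/d}$ lowers their value by a fixed amount, a contradiction.

Taking $v=0$ on a ball of unit volume and $v=1$ elsewhere shows that (6) is at most $\lambda_d$. Conversely, take near-minimizers $\varphi\ge0$ in (6) and fix $\delta\in(0,1)$. The set $\{v<\delta\}$ has volume at most $1/\iota(\delta)$, and $\int_{v\ge\delta}\varphi^2\to0$ as $t\to\infty$. Thus $(\varphi-\delta)^+$ is nonzero on a set of volume at most $1/\iota(\delta)+o(1)$, and its $L^2$ norm is at least $1-\delta\,\iota(\delta)^{-1/2}-o(1)$. Apply the Faber–Krahn inequality and let $\delta\to0$. ∎

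## 3 Maximization of entropy and the unobserved subgraph

### 3.1 The score equations

Subscripts $\mathcal A,\mathcal U$ denote blocks of vectors and matrices. Let
$$E_1=1-\lambda_F(K_{\mathcal U})=\min\Big\{\mathcal E(\varphi):\ \varphi=0\text{ on }\mathcal A,\ \sum_i\varphi_i^2=1\Big\}.$$
The next equations, and the elimination of the unobserved scores, are those of [1]. We include a proof of existence and optimality.

**Proposition 1.** *If $\mathcal A$ and $\mathcal U$ are nonempty, the reconstruction is unique. There are $x>0$ and $E<E_1$ such that $\hat p_{ij}=K_{ij}x_j/(Kx)_i$ and*
$$M\hat\pi=x\,(Kx),\qquad x\,(Kx)=a\ \text{ on }\mathcal A,\qquad \Delta x=Ex\ \text{ on }\mathcal U. \tag{8}$$
*With $C_0=\sqrt{Da_+}$, they satisfy*
$$x\le C_0\ \text{ on }\mathcal A,\qquad \|x\|_2^2\le D. \tag{9}$$

*Proof.* For $\lambda>\lambda_F(K_{\mathcal U})$ let
$$\Psi=K_{\mathcal A}+K_{\mathcal{AU}}(\lambda I-K_{\mathcal U})^{-1}K_{\mathcal{UA}}.$$
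This matrix is symmetric and nonnegative, with diagonal at least $1/D$. Hence $\frac12x_{\mathcal A}^\top\Psi x_{\mathcal A}-\sum_{j\in\mathcal A}a_j\log x_j$ is strictly convex and coercive in $\log x_{\mathcal A}$. Extend its minimizer by $x_{\mathcal U}=(\lambda I-K_{\mathcal U})^{-1}K_{\mathcal{UA}}x_{\mathcal A}$. The vector $x>0$ is continuous in $\lambda$ and satisfies the last two equations of (8) with $E=1-\lambda$. Since $Kx\ge x/D$, we have $x\le C_0$ on $\mathcal A$.

As $\lambda\to\infty$, the total mass $\langle x,Kx\rangle$ tends to $\pi(\mathcal A)<1$. As $\lambda\downarrow\lambda_F(K_{\mathcal U})$ it is unbounded. Otherwise $x$ would stay bounded, so $x_{\mathcal A}$ would stay bounded away from zero. This is incompatible with
$$\big(\lambda-\lambda_F(K_{\mathcal U})\big)\,w^\top x_{\mathcal U}=w^\top K_{\mathcal{UA}}x_{\mathcal A},$$
where $w\ge0$ is a Perron vector of $K_{\mathcal U}$. Choose $\lambda$ so that the mass is one. Then (9) holds, and $\hat P$ is reversible with respect to $\hat\pi$.

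For every admissible $(\pi',P')$, stationarity gives
$$\sum_i\pi'_i\log\frac{(\Gamma x)_i}{x_i}=H(\pi',P')+\sum_{i,j}\pi'_ip'_{ij}\log\frac{p'_{ij}}{\hat p_{ij}}.$$
The left side is the same for all admissible pairs, because $(\Gamma x)_i/x_i$ is constant on $\mathcal U$. The last sum is nonnegative. Since $\hat P$ is irreducible, it vanishes only at $(\hat\pi,\hat P)$. ∎

### 3.2 The lowest eigenvalue

The inequality $E<E_1$ is the constraint that causes condensation. We now determine $E_1$ and locate the vectors that nearly attain it.

**Proposition 2.** *Let Assumption 2 hold and let the sensors be independent.*

*(a) $E_1/s\to\Lambda(t)$ in probability.*

*(b) Suppose $\Lambda(t)<1$. For every $\varepsilon>0$ there are $\delta>0$ and random sets $\mathcal C$ such that the following holds with high probability. We have $|\mathcal C|\le k^\varepsilon/p$, and every $\varphi$ vanishing on $\mathcal A$, with $\sum_i\varphi_i^2=1$ and $\mathcal E(\varphi)\le(1+\delta)E_1$, satisfies $\sum_{i\notin\mathcal C}\varphi_i^2\le\varepsilon$.*

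*Proof.* **Step 1: sensors act as a potential.** Fix $q>0$. Use a grid of cubic cells of side $\ell=\lfloor(q/p)^{1/d}\rfloor$. Let $Q_j$ be the cube with center $j$ and radius $\ell'=\lfloor\ell(\log\ell)^{-1/4}\rfloor$.

Call a cell occupied if it contains $Q_j$ for some sensor $j$, and select one such sensor in each occupied cell. Cells are occupied independently, with probability tending to $1-\exp(-q)$. Let $v_L$ equal $1/q$ on occupied cells and zero elsewhere.

Let $\varphi$ vanish on $\mathcal A$, and let $\bar\varphi$ denote its cell averages. By the Poincaré inequality, the squared difference between its averages over $Q_j$ and over the cell is at most
$$C\ell^2\ell'^{-d}\,\mathcal E_{\rm cell}(\varphi)=o(g)\,\mathcal E_{\rm cell}(\varphi).$$
Estimate (A4) of the Appendix therefore gives, uniformly in $\varphi$ and $\mathcal A$,
$$\sum_{j\text{ selected}}\mathcal E_{Q_j}(\varphi)\ge(1-o(1))\,s\sum_iv_L(i)\bar\varphi_i^2-o(\mathcal E(\varphi)). \tag{10}$$

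**Step 2: one box.** Let $r$ satisfy $sr^2\ge1$ and $r=o(L)$. Then $pr^d\to\infty$ and $\ell=o(r)$. For a box $\mathcal B$ of side $Br$, with $B$ fixed, define $E_1(\mathcal B)$ like $E_1$ but with $\varphi$ supported in $\mathcal B$. We claim that for $t_1>0$ and $\sigma<\Lambda(t_1)$,
$$\mathbb P\big(r^2E_1(\mathcal B)\le\sigma\big)\le\exp\big(-(t_1-o(1))\,pr^d\big). \tag{11}$$

Rescale space by $r$. Let $\Phi(v)$ be the principal Dirichlet eigenvalue of $-\nabla^2/D+v$ in the rescaled box. By Rellich's theorem, $\Phi$ is continuous on the weak-* compact set $\{0\le v\le1/q\}$.

Consider any sequence of sensor sets with $r^2E_1(\mathcal B)\le\sigma$. Along a subsequence, $v_L$ converges weak-* to some $v$, and the rescaled normalized minimizers converge in $L^2$ to some $\varphi\in H_0^1$. Their discrete gradients converge weakly to $\nabla\varphi$, and their cell averages converge to $\varphi$ in $L^2$.

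The selected cubes $Q_j$ fill a vanishing fraction of the box. Deleting the gradients inside them therefore does not change the weak limit. Lower semicontinuity outside these cubes, and (10) inside them, yield
$$\sigma\ge\frac1D\int|\nabla\varphi|^2+\int v\varphi^2\ge\Phi(v).$$
Consequently, for each $\sigma'>\sigma$ and all large $L$, the event in (11) implies $\Phi(v_L)\le\sigma'$.

Put $\gamma=(1-\exp(-q))/q$, and choose $q,\sigma'$ with $\sigma<\sigma'<\gamma\Lambda(t_1)$. For continuous $\theta\ge0$ on the box, independence gives
$$\mathbb E\exp\Big(-pr^d\int\theta v_L\Big)\le\exp\Big(-pr^d\Big[\gamma\int(1-\exp(-\theta))-o(1)\Big]\Big).$$
Suppose $\Phi(v)\le\sigma'$. Let $\tilde v=\min(v/\gamma,1)$ on the box and $\tilde v=1$ outside. Since $\Phi(v)\ge\gamma\Lambda(I(\tilde v))$, we have $I(\tilde v)>t_1$. Thus
$$\sup_{\theta\ge0}\int\big[\gamma(1-\exp(-\theta))-\theta v\big]=\gamma I(\tilde v)>\gamma t_1 .$$
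By Markov's inequality, $v$ has a weak-* neighborhood that contains $v_L$ with probability at most $\exp(-\gamma t_1pr^d)$ for large $L$. Finitely many such neighborhoods cover $\{\Phi\le\sigma'\}$. Letting $q\to0$ proves (11).

**Step 3: the lower bound.** Cover the torus by $O(M/r^d)=o(k)$ boxes of side $Br$, with bounded overlap. Choose functions $\chi_{\mathcal B}$ supported in them, with $\sum_{\mathcal B}\chi_{\mathcal B}^2=1$ and Lipschitz constants at most $C/(Br)$. Expanding the squares gives the usual localization inequality
$$\sum_{\mathcal B}\mathcal E(\chi_{\mathcal B}\varphi)\le\mathcal E(\varphi)+\frac C{B^2r^2}\sum_i\varphi_i^2, \tag{12}$$
with $C$ independent of $B$.

Let $t<\infty$ and $r=s^{-1/2}$, so that $\log k=(t+o(1))pr^d$. If $r=o(L)$, use (11) with $t_1>t$. With high probability every box has $r^2E_1(\mathcal B)>\sigma$, so $E_1/s\ge\sigma-C/B^2$. By continuity of $\Lambda$, we get $E_1/s\ge\Lambda(t)-o(1)$ in probability.

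It remains to consider subsequences with $L/r$ bounded, which forces $t=0$. Rescale by $L$ instead. Normalized vectors of energy at most $2s$ are then relatively compact in $L^2$, and $v_L\to\gamma$ weakly in probability. Hence (10) gives $E_1/s\ge\gamma-o(1)$, and we let $q\to0$.

**Step 4: the upper bound.** Let $h_j$ be the functions in (A5), and put $\psi=\min_{j\in\mathcal A}(1-h_j)$. This vector vanishes on $\mathcal A$ and equals one outside a vanishing fraction of the nodes. On each edge its squared increment is at most the sum of those of the $h_j$. Using it as a test vector gives $E_1\le(1+o(1))s$ with high probability, which settles $t=0$.

Let $0<t<\infty$ and $r=s^{-1/2}$. By Lemma 1 and approximation, the value $\Lambda(t)$ is approached by pairs in which $\varphi$ is smooth with compact support, $v$ is continuous and positive, and $I(v)<t$. In a box containing the rescaled support, change the sensor probability from $p$ to $pv(i/r)$. The new law has relative entropy $(I(v)+o(1))pr^d$ or less.

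Under the new law, the law of large numbers shows that $\varphi(i/r)\psi_i$ has, with high probability, Rayleigh quotient at most
$$s\Big(\frac1D\int|\nabla\varphi|^2+\int v\varphi^2+o(1)\Big).$$
The cross term is negligible by Cauchy–Schwarz, since $\psi$ varies on a vanishing fraction of the box. By the relative entropy inequality, this event has original probability at least $\exp(-(I(v)+o(1))pr^d)\ge k^{-1+c}$ for some $c>0$. There are $k^{1-o(1)}$ disjoint boxes, so it occurs in one of them with high probability. This proves (a) for finite $t$.

Let $t=\infty$. A ball of volume $(1-c)\log k/p$ contains no sensor with probability $k^{-1+c+o(1)}$. The same argument gives, with high probability,
$$E_1\le(\lambda_d+o(1))(p/\log k)^{2/d}=o(s).$$

**Step 5: localization.** We may assume $\varepsilon<1$. If $t$ is finite, put $t'=t$, $r=s^{-1/2}$ and $\sigma_0=\Lambda(t)$. If $t=\infty$, choose a large finite $t'$, define $r$ by $pr^d=\log k/t'$, and put $\sigma_0=\lambda_dt'^{-2/d}$.

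In both cases Step 2 applies, and $r^2E_1\le\sigma_0+o(1)$ with high probability. By Lemma 1 we can choose
$$\sigma_0<\sigma<\Lambda\big((1-\varepsilon/3)t'\big).$$
Let $\mathcal C$ be the union of the covering boxes with $r^2E_1(\mathcal B)\le\sigma$. By (11), their expected number is at most $k^{\varepsilon/3+o(1)}$. Since $r^d=O(\log k/p)$, we have $|\mathcal C|\le k^\varepsilon/p$ with high probability.

Every box satisfies $E_1(\mathcal B)\ge E_1$. Hence (12) gives
$$(\sigma-r^2E_1)\sum_{i\notin\mathcal C}\varphi_i^2\le\delta r^2E_1+C/B^2 .$$
Taking $B$ large and $\delta$ small proves (b). ∎

## 4 Maxentropic chains on large lattices

### 4.1 The limit of the scores

Assumptions 1 and 2 hold throughout this section. The scores depend on the entire sensor set, and they need not converge in $L^2$. We therefore work in $L^1$, with sampling estimates that hold simultaneously for all vectors.

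Fix a positive integer $N$ and put
$$m=Ns,\qquad G=(mI+\Delta)^{-1},\qquad S=mG.$$
These operators are convolutions, and $S$ is a symmetric probability kernel. By (A1), $mG(0)=(1+o(1))Np$.

Choose $n_L$ with $p^{-1/d}\ll n_L\ll\min(s^{-1/2},L)$. Partition the torus into blocks with sides between $n_L$ and $2n_L$, and write $[f]$ for the block averages of $f$. Let $T(i)$ be the average of $|S(i+j)-S(i)|$ over $|j|_\infty\le2n_L$. By (A2) and (A3), $\sum_iT(i)=o(1)$ and $\sum_iT(i)^2=o(p)$.

**Lemma 2.** *For independent or stratified sensors, the following hold in probability, for every $N$ and every polynomial $F$:*

- *(S1) $\big\|[p^{-1}1_{\mathcal A}F(a)]-\mu_{\cdot/L}(F)\big\|_1\to0$;*
- *(S2) $\|S1_{\mathcal A}-p\|_2+\|T1_{\mathcal A}\|_2=o(p)$;*
- *(S3) $\sum_{j,l\in\mathcal A,\ j\ne l}S(j-l)\le(1+o(1))p^2M$.*

*Proof.* In (S1) the means converge by (1), and the variance in a block is $O(1/(pn_L^d))$.

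In (S2) the variance of each entry is at most $Cp\sum_iS(i)^2=o(p^2)$. The mean of $T1_{\mathcal A}$ is $o(p)$. The mean of $S1_{\mathcal A}$ is $p$ for independent sensors. For stratified sensors it is $p(1+O(p^{-1/d}\sqrt m))=p(1+o(1))$, by (A3) and periodicity of the sampling probabilities.

The sum in (S3) thus has mean at most $(1+o(1))p^2M$. Only terms sharing one or both of their independent variables are correlated, so its variance is at most $C(p^3M+p^2M\sum_iS(i)^2)=o(p^4M^2)$. ∎

For the rest of this subsection, fix a deterministic sequence of sensor sets satisfying (S1)–(S3). If $0\le w\le S1_{\mathcal A}$, then $w\le\min(w,p)+|S1_{\mathcal A}-p|$, and so
$$\|w\|_2\le(p\|w\|_1)^{1/2}+o(p). \tag{13}$$

**Lemma 3.** *Let $z=Sh$ with $h\ge0$ and $\|h\|_2$ bounded, and let $|\chi|\le1$. Both $h$ and $\chi$ may depend on $\mathcal A$. Then $\langle1_{\mathcal A},z\rangle\le Cp$ and*
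$$p^{-1}\big\langle1_{\mathcal A}(\xi(a,z)-z),S\chi\big\rangle-\big\langle\Xi(\cdot,z)-z,S\chi\big\rangle\to0. \tag{14}$$

*Proof.* The first claim follows from $\langle1_{\mathcal A},z\rangle=\langle S1_{\mathcal A},h\rangle$ and (S2).

Let $b$ be the indicator of the sensors with $z>\tau$, where $\tau\ge1$. Then $\|b\|_1\le Cp/\tau$, and (13) gives $\langle b,z\rangle=\langle Sb,h\rangle\le Cp\tau^{-1/2}+o(p)$. Also $\|z1_{z>\tau}\|_1\le C/\tau$. It therefore suffices to prove (14) with $z$ truncated at a fixed level.

We have $|Sh-[Sh]|\le C\,T|h|$, and likewise for $\chi$. By (S2) these differences have vanishing average on $\mathcal A$. They also have vanishing average on $\mathcal M$, since $\sum_iT(i)=o(1)$. So we may replace $z$ and $S\chi$ by their block averages.

The integrand is now a continuous function of $a$ and of two bounded variables that are constant on blocks. Approximate it uniformly by polynomials and apply (S1). ∎

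**Proposition 3.** *Suppose (S1)–(S3) hold and $E_1=O(s)$. Then $E/s$ is bounded. Along any subsequence on which $E/s\to e$, we have $e<1$ and*
$$\|x-u_e\|_1\to0\quad\text{if }\nu<\infty,\qquad \|x-\langle1,x\rangle\|_1\to0\quad\text{if }\nu=\infty .$$

*Proof.* Constants in this proof do not depend on $N$. Estimates hold for $L$ sufficiently large, depending on $N$.

**Step 1: interaction between sensors.** For $j\in\mathcal A$ let $H_j$ solve $(m+\Delta)H_j=0$ on $\mathcal U$, with value one at $j$ and zero at the other sensors. Put $H_j^0=G(\cdot-j)/G(0)$. The maximum principle gives
$$0\le H_j\le H_j^0,\qquad \sum_jH_j\le1,\qquad H_j^0-H_j=\sum_{l\in\mathcal A\setminus\{j\}}H_j^0(l)H_l .$$
Define
$$b_j=\sum_{l\in\mathcal A\setminus\{j\}}H_j^0(l),\qquad \eta_j=1-mG(0)\sum_iH_j(i),\qquad w=mG(0)\sum_j(H_j^0-H_j),$$
and extend $b,\eta$ by zero on $\mathcal U$. Since $mG(0)\sum_iH_j^0(i)=1$, we have $0\le\eta_j\le\min(1,b_j)$, $0\le w\le S1_{\mathcal A}$ and $\|w\|_1=\|\eta\|_1$. Thus (S3) and (13) imply
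$$\|b\|_1\le Cp/N,\qquad \|w\|_2+\|S\eta\|_2\le CpN^{-1/2}. \tag{15}$$

If $E\le-m$, then $(m+\Delta)x\le0$ on $\mathcal U$, so $x\le C_0\sum_jH_j$. This gives $1=\langle x,Kx\rangle\le C_0\|x\|_1\le C/N$, which is false for large $N$. Hence $E/s$ is bounded. From now on take $N$ so large that $|E|\le m/2$.

**Step 2: an equation for the smoothed scores.** Put $z=(m+E)Gx=(1+E/m)Sx$. Since $(m+\Delta)(x-z)=0$ on $\mathcal U$,
$$x-z=\sum_{j\in\mathcal A}(x_j-z_j)H_j,\qquad (\Delta-E)z=(m+E)(x-z). \tag{16}$$
By (9) and Lemma 3, $\langle1_{\mathcal A},x+z\rangle\le Cp$. Therefore
$$\|x-z\|_1\le C/N,\qquad \|\Delta z\|_1\le Cs. \tag{17}$$
Replacing $H_j$ by $H_j^0$ in (16) changes $mG(0)(x-z)$ by at most $\langle\eta,x+z\rangle$ in $L^1$. By (15) this is at most $CpN^{-1/2}$. Hence
$$\big\|s^{-1}(\Delta-E)z-p^{-1}S\big(1_{\mathcal A}(x-z)\big)\big\|_1\le CN^{-1/2}. \tag{18}$$

**Step 3: the scores at the sensors.** Apply the symmetry of $m+\Delta$ to the pairs $(H_j,x)$ and $(H_j,1)$. For $j\in\mathcal A$ this yields
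$$((\Delta-E)x)_j=\frac{(1-\eta_j)x_j}{G(0)}-(m+E)\sum_iH_j(i)x_i+\sum_{l\in\mathcal A\setminus\{j\}}(KH_j)(l)\,(x_j-x_l).$$
The last sum is at most $Cb_j$ in absolute value, because $(KH_j)(l)\le(KH_j^0)(l)=(1+m)H_j^0(l)$. Replacing $H_j$ by $H_j^0$ turns the middle term into $-z_j/G(0)$. The average over $\mathcal A$ of the resulting error is at most $C\langle w,x\rangle/p\le CN^{-1/2}$.

Since $1/G(0)\to1-R$ and $E\to0$, we obtain
$$(Kx)_j=Rx_j+(1-R)z_j+\epsilon_j,$$
where $|\epsilon_j|$ has average at most $CN^{-1/2}$ over $\mathcal A$. Comparing $x_j(Kx)_j=a_j$ with (3) gives $R\,(x_j-\xi(a_j,z_j))^2\le C_0|\epsilon_j|$.

We may therefore replace $x$ by $\xi(a,z)$ in (18), at a cost $CN^{-1/4}$. By Lemma 3, for every $|\chi|\le1$,
$$s^{-1}\langle\chi,\Delta z\rangle=e\langle\chi,z\rangle+\langle\Xi(\cdot,z)-z,S\chi\rangle+O(N^{-1/4}). \tag{19}$$

**Step 4: identification of the limit.** With $\chi=1$, (19) becomes
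$$(1-e)\langle1,z\rangle=\langle1,\Xi(\cdot,z)\rangle+O(N^{-1/4}).$$
Since $z\le C$ on at least half of the nodes, $\langle1,\Xi(\cdot,z)\rangle$ is bounded away from zero, uniformly in $N$. Thus $e<1$.

Let $\nu<\infty$ and $0<\delta<1$. Mollifying $u_e$ gives a positive smooth function $\tilde u$ that is within $\delta$ of $u_e$ and satisfies (4) with uniform error at most $\delta$. On the lattice, $s^{-1}\Delta\tilde u=-\nu\nabla^2\tilde u+o(1)$.

Let $\chi$ be $z-\tilde u$ truncated to $[-1,1]$. Truncation is monotone and $1$-Lipschitz, so (17) gives
$$0\le\langle\chi,\Delta\chi\rangle\le\langle\chi,\Delta(z-\tilde u)\rangle\le Cs.$$
By the spectral theorem, $\|S\chi-\chi\|_2^2\le\langle\chi,\Delta\chi\rangle/m\le C/N$. We can thus replace $S\chi$ by $\chi$ in (19). Subtracting the equation for $\tilde u$ yields
$$0\le-(1-e)\langle\chi,z-\tilde u\rangle+\langle\chi,\Xi(\cdot,z)-\Xi(\cdot,\tilde u)\rangle+C(\delta+N^{-1/4}).$$
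The second term is nonpositive, since $\Xi$ is nonincreasing. Hence the average of $\min(|z-\tilde u|,|z-\tilde u|^2)$ is $O(\delta+N^{-1/4})$. Letting $L\to\infty$, then $N\to\infty$ and $\delta\to0$, and using (17), we get $\|x-u_e\|_1\to0$.

Let $\nu=\infty$. The walk with generator $-\Delta$ mixes in time $O(L^2)$, so
$$\|z-\langle1,z\rangle\|_1\le CL^2\|\Delta z\|_1\le CsL^2\to0.$$
The conclusion again follows from (17). ∎

### 4.2 Independent sensors

We can now state the main result. If $\nu<\infty$, put
$$u=u_{\min\{e^*,\,\Lambda(t)\}},\qquad \kappa=1-\int_{\mathbb T^d}u^2 . \tag{20}$$
If $\nu=\infty$, put $u\equiv1$ and $\kappa=0$.

**Theorem 1.** *Let $d\ge2$, let Assumptions 1 and 2 hold, and let the sensors be independent. There are random sets $\mathcal C$ with $|\mathcal C|\le k^{o(1)}M/k$ such that, in probability,*
$$\hat\pi(\mathcal C)\to\kappa,\qquad \sum_{i\notin\mathcal C}\Big|\hat\pi_i-\frac{u(i/L)^2}M\Big|\to0 .$$
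*The true probability $\pi(\mathcal C)$ tends to zero.*

*Proof.* Every subsequence has a further subsequence along which Proposition 2(a) and the countably many statements of Lemma 2 obtained from monomials $F$ hold almost surely. Fix such a realization. Pass to a subsequence on which $E/s\to e$ and $\langle1,x\rangle$ converges.

By Proposition 3, $e<1$ and $x$ converges in $L^1$ to a bounded function $u'$. It equals $u_e$ if $\nu<\infty$ and is constant otherwise. Also $e\le\Lambda(t)$, because $E<E_1$.

On $\mathcal U$ we have $M\hat\pi=(1-E)x^2$, and on $\mathcal A$ both $M\hat\pi$ and $x^2$ are bounded. So $\|M\hat\pi-x^2\|_1\to0$. Fix $\tau>\max(C_0,\sup u')$ and let $\varphi=(x-\tau)^+$. Then $\|\varphi\|_1\to0$ and $\min(x,\tau)\to u'$ in $L^2$. It follows that
$$\|M\hat\pi-u'^2-\varphi^2\|_1\to0,\qquad \|\varphi\|_2^2\to1-\int u'^2. \tag{21}$$
In particular $\int u'^2\le1$, so $e\le e^*$ when $\nu<\infty$.

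The vector $\varphi$ vanishes on $\mathcal A$ and is a monotone $1$-Lipschitz function of $x$. Therefore
$$E_1\|\varphi\|_2^2\le\langle\varphi,\Delta\varphi\rangle\le\langle\varphi,\Delta x\rangle=E\big(\|\varphi\|_2^2+\tau\|\varphi\|_1\big). \tag{22}$$
If $e<\Lambda(t)$, dividing by $s$ shows that $\|\varphi\|_2\to0$, and hence $\int u'^2=1$.

For $\nu<\infty$, at least one of the inequalities $e\le e^*$ and $e\le\Lambda(t)$ is thus an equality, so $u'=u$. For $\nu=\infty$ we have $t=0$ and $e<1=\Lambda(0)$, so $u'\equiv1$. The limit does not depend on the subsequence. Hence (21) with $u'=u$, and $\|\varphi\|_1\to0$, hold in probability along the whole sequence.

If $\kappa=0$, take $\mathcal C=\emptyset$. If $\kappa>0$, then $\Lambda(t)<e^*<1$, and (22) shows that the Rayleigh quotient of $\varphi$ is at most $(1+o(1))E_1$. Apply Proposition 2(b) with $\varepsilon\to0$ sufficiently slowly. This gives sets of the required size that carry all but a vanishing fraction of $\varphi^2$. Since $|\mathcal C|=o(M)$, the assertions follow from (21) and the boundedness of $u$ and $a$. ∎

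### 4.3 Stratified sensors

**Theorem 2.** *Let $d\ge2$, let Assumptions 1 and 2 hold, and let the sensors be stratified. Put $u=u_{e^*}$ if $\nu<\infty$, and $u\equiv1$ otherwise. Then, for every value of $t$,*
$$\sum_i\Big|\hat\pi_i-\frac{u(i/L)^2}M\Big|\to0\qquad\text{in probability.}$$

*Proof.* Use the strata as cells in (10), with $q=1$. Every cell is occupied for large $L$, so $v_L\equiv1$. If $\sum_i\varphi_i^2=1$ and $\mathcal E(\varphi)\le2s$, the Poincaré inequality gives $\sum_i(\varphi_i-\bar\varphi_i)^2\le C\ell^2s\to0$. Thus $E_1\ge(1-o(1))s$.

The test vector $\psi$ from the proof of Proposition 2 gives the matching upper bound. The proof of Theorem 1 now applies with $\Lambda(t)$ replaced by $1$. ∎

## 5 Particular stationary distributions

In this section Assumptions 1 and 2 hold, convergence is in probability, and sensors are independent unless stated otherwise. The condition $\nu=0$ means $k\gg\log M$ for $d=2$, and $k\gg M^{1-2/d}$ for $d\ge3$.

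### 5.1 Locally constant distributions

**Corollary 1.** *We have $\sum_i|\hat\pi_i-\pi_i|\to0$ if and only if each $\mu_y$ is a point mass, say at $\rho(y)$, and either $\nu=0$ or $\rho\equiv1$.*

*Proof.* By Theorem 1 and (1), the error tends to
$$\kappa+\iint|a-u(y)^2|\,\mu_y(da)\,dy.$$
It vanishes exactly when the $\mu_y$ are point masses and $u=\sqrt\rho$. Note that $\xi(\rho,\sqrt\rho)=\sqrt\rho$.

If $\nu=0$, then $u_0=\sqrt\rho$ and $e^*=0$, so the error vanishes. If $0<\nu<\infty$, the function $\sqrt\rho$ solves (4) exactly when $-\nu\nabla^2\sqrt\rho=e\sqrt\rho$. Integration shows that this means $e=0$ and $\rho\equiv1$. If $\nu=\infty$, then $u\equiv1$. ∎

### 5.2 Locally varying distributions

**Corollary 2.** *Suppose $\nu=0$ and some $\mu_y$ is not a point mass. Then $0<e^*<1$, and there is a unique $t_c\in(0,\infty)$ with $\Lambda(t_c)=e^*$. The condensed mass $\kappa$ is zero for $t\le t_c$. For $t>t_c$ it increases continuously and strictly to*
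$$\kappa_\infty=R\int_{\mathbb T^d}\operatorname{Var}_{a\sim\mu_y}\big[\xi(a,u_0(y))\big]\,dy>0 .$$

*Proof.* At $e=0$, equation (4) says that $u_0(y)$ is the mean of $\xi(a,u_0(y))$. Averaging (3) gives
$$\int a\,\mu_y(da)=u_0(y)^2+R\operatorname{Var}_{\mu_y}\xi.$$
The variance is positive on an open set, and the left side integrates to one. Hence $1-\int u_0^2=\kappa_\infty>0$, and $e^*>0$. The rest follows from (20) and Lemma 1. ∎

By (2), the threshold corresponds to
$$\alpha_c=\frac{c_2t_c}{1+c_2t_c}\quad(d=2),\qquad k_c=M\Big(\frac{t_c\,g^{d/2}}{\log M}\Big)^{2/(d-2)}\quad(d\ge3).$$
For $d=2$ and $k=M^{\alpha+o(1)}$ with $\alpha>\alpha_c$, the condensate occupies at most $M^{1-\alpha+o(1)}$ nodes. For $d\ge3$ it occupies $M^{o(1)}$ nodes.

**Remark.** Condensation also occurs at small fixed densities, provided some $\mu_y$ is not a point mass. For each $\varepsilon>0$ there is $p_0>0$ with the following property. For every fixed $p<p_0$ and all large $L$, with probability at least $1-\varepsilon$, some set of at most $M^\varepsilon$ nodes has reconstructed mass at least $\kappa_\infty-\varepsilon$. Otherwise one could select counterexamples with $p\to0$ so slowly that $t=\infty$ and $1/p=M^{o(1)}$, contradicting Theorem 1.

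### 5.3 A profile with independent fluctuations

Let $\pi_i$ be proportional to $\rho(i/L)\zeta_i$. Here $\rho$ is positive, continuous and nonconstant, with $\int\rho=1$. The $\zeta_i$, $i\in\mathbb Z^d$, are nonconstant i.i.d. variables of mean one, bounded away from zero and infinity, and independent of the sensors. By the law of large numbers, Assumption 1 holds almost surely, with $\mu_y$ the law of $\rho(y)\zeta$.

**Corollary 3.** *In this model, define $t_c$ by $\Lambda(t_c)=1-\mathbb E\,\xi(\zeta,1)$. For independent sensors, $\sum_i|\hat\pi_i-\rho(i/L)/M|\to0$ if and only if $\nu=0$ and $t\le t_c$. Whenever $\nu=0$, the profile in Theorem 1 is $u^2=(1-\kappa)\rho$. For stratified sensors, convergence to $\rho$ holds if and only if $\nu=0$.*

*Proof.* From (3), $\Xi(y,c\sqrt\rho)=\sqrt\rho\;\mathbb E\,\xi(\zeta,c)$. If $\nu=0$, it follows that $u_e=c\sqrt\rho$, where $(1-e)c=\mathbb E\,\xi(\zeta,c)$. In particular $e^*=1-\mathbb E\,\xi(\zeta,1)$.

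If $0<\nu<\infty$, the equality $u=\sqrt\rho$ would make $\sqrt\rho$ a positive eigenfunction of the Laplacian, hence a constant. If $\nu=\infty$, then $u$ is constant. Now apply Theorems 1 and 2. ∎

**Example.** In the plane $\xi(a,u)=\sqrt a$. For $k=M^{\alpha+o(1)}$ with $\alpha>\alpha_c$, the condensed mass is
$$\kappa=1-\Big(\frac{\mathbb E\sqrt\zeta}{1-\Lambda(t)}\Big)^2,\qquad t=\frac{\alpha}{c_2(1-\alpha)} .$$
For $\alpha=1$, with $k=o(M)$, this equals $\operatorname{Var}\sqrt\zeta$.

Let $\zeta$ take the values $1/5$ and $9/5$ with equal probability, so that $\operatorname{Var}\sqrt\zeta=1/5$. With $k=(\log M)^2$ independent sensors, the reconstruction converges to $\rho$. With $k=M/\log M$, it assigns one fifth of all probability, in the limit, to $M^{o(1)}$ nodes whose true total probability is at most $M^{-1+o(1)}$. With a comparable number of stratified sensors, it again converges to $\rho$.

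## 6 Concluding remarks

For the lattices and distributions considered here, the reconstruction is governed by two numbers. The number $e^*$ is the value of $E/s$ needed to spread all the probability over the bulk of the graph. The number $\Lambda(t)$ is the largest value that the unobserved subgraph allows. Condensation occurs exactly when the first exceeds the second. In that case the nodes that receive the excess probability are selected by gaps in the sensor placement, which matters if the reconstruction is used for ranking.

We have bounded the size of the condensate, but have not shown that it occupies a single region. The exact limit at a fixed positive sensor density, and the corresponding theory for directed or irregular graphs, are also left open.

## Appendix

### Green function estimates

Let $N$ and $q$ be fixed, with $G,S$ as in Section 4.1 and $Q_j$ as in Section 3.2. Under Assumption 2:

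- (A1) $G(0)=(1+o(1))g$.
- (A2) $\sum_iS(i)^2=o(p)$.
- (A3) $\sum_i|S(i+j)-S(i)|\le C|j|\sqrt m$.
- (A4) If $\varphi_j=0$, then $\mathcal E_{Q_j}(\varphi)\ge(1-o(1))\,g^{-1}\big(|Q_j|^{-1}\sum_{i\in Q_j}\varphi_i\big)^2$.
- (A5) There is $h_j$ supported in $Q_j$ with $0\le h_j\le1$, $h_j(j)=1$ and $\mathcal E(h_j)=(1+o(1))/g$.

*Proof.* The Fourier symbol of $\Delta$ is $\omega(\theta)=\frac2D\sum_{l=1}^d(1-\cos\theta_l)$, which is asymptotic to $|\theta|^2/D$ at zero. Summing over the frequencies of the torus,
$$G(0)=\frac1M\sum_\theta\frac1{m+\omega(\theta)},\qquad \sum_iS(i)^2=\frac1M\sum_\theta\frac{m^2}{(m+\omega(\theta))^2}.$$
The zero frequency contributes $g/(Nk)=o(g)$ and $1/M=o(p)$, respectively.

For $d\ge3$, the function $1/\omega$ is integrable with mean $g$. By dominated convergence the other frequencies contribute $g+o(1)$ and $o(m)=o(p)$. For $d=2$, comparison with integrals gives $c_2\log\min(1/m,L^2)+O(1)=(1+o(1))g$ and $O(m)=o(p)$. This proves (A1) and (A2).

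The kernel $S$ is the law of the walk with generator $-\Delta$ at an independent exponential time of rate $m$. A unit shift changes its law at time $\tau$ by at most $C\tau^{-1/2}$ in total variation. Averaging over $\tau$ proves (A3).

For (A4), identify opposite faces of $Q_j$ by adding wrap-around edges. Let $G_0$ be the mean-zero solution of $\Delta G_0=1_{\{j\}}-1/|Q_j|$ on this torus. The Fourier calculation above gives $G_0(j)=(1+o(1))g$. By reflection symmetry, $G_0$ has zero increment on the added edges. Summation by parts and Cauchy–Schwarz therefore give
$$\Big(\varphi_j-|Q_j|^{-1}\sum_{i\in Q_j}\varphi_i\Big)^2\le G_0(j)\,\mathcal E_{Q_j}(\varphi).$$

For (A5), let $h_j(i)$ be the probability that the walk from $i$ reaches $j$ before leaving $Q_j$. Its energy is the reciprocal of the Green function of $Q_j$ at the center. That value tends to $g$ for $d\ge3$, and equals $2c_2\log\ell'+O(1)=(1+o(1))g$ for $d=2$; see [14, Chapters 4 and 6]. ∎
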